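\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{prob}{Problem}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}

\title{Tight Worst-Case Message Sizes for Optimal\\ Decentralized State Feedback with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many real numbers must be exchanged, over noiseless links, to run the optimal decentralized linear quadratic controller of Lamperski and Lessard. On every graph, the controller has an exact and internally stable implementation in which each link carries $O(\sqrt L)$ scalars per timestep, where $L$ is the congestion of a shortest-path routing, weighted by subsystem dimensions. For $n$ scalar subsystems on a graph of bounded degree whose minimum-delay paths need at most $h$ hops, a total of $O(n^{3/2}h^{1/2})$ scalars per timestep suffices. Throughout the range $\log n\le h\le n$, we construct networks on which every exact implementation needs this many, even if it is time-varying, has unlimited memory, and uses continuous nonlinear maps. Coding is essential. On some graphs, linear schemes that only forward data or accumulate sums need $n^{2-o(1)}$ scalars, while $n^{3/2+o(1)}$ suffice.
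\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal controllers are known explicitly for several decentralized problems with sparsity or delay constraints \cite{SP,LD,LL}. Lamperski and Lessard \cite{LL} solve the state-feedback problem on any directed graph whose links have delay zero or one. They also implement the solution by message passing \cite[Thm.~3]{LL}, and remark that their implementation need not be minimal. Its messages can be large. On a directed ring of $n$ scalar subsystems with unit delays, every link carries $n(n-1)/2$ numbers per timestep. The present work determines how far such messages can be shortened in the worst case.

The difficulty is latency. The optimal input at a node may use a disturbance at the first instant that the graph allows, so a detour through a central processor can destroy optimality.

\paragraph{Network realizations:}
The realizability of structured controllers on a graph is studied in \cite{LKR,VE,Rantzer}. System level synthesis gives implementations that reconstruct the disturbances and then filter them \cite{WMD,AM}. The distributed architectures of \cite{TA} send either the reconstructed disturbances or their contributions to individual actuators. Forwarding each disturbance along a shortest-path tree, which we call \emph{flooding}, costs up to $n$ scalars per link and $n(n-1)$ in total for scalar subsystems. We know of no earlier bound of smaller order for exact implementations on general sparse graphs, even when the diameter is logarithmic. Other work saves communication by truncating the controller \cite{Shin} or by redesigning the communication graph \cite{NH}. Here the controller and the graph are both kept fixed.

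\paragraph{Network coding:}
Linear network codes \cite{KM} have been applied to stabilization \cite{PS} and to computing linear functions at a receiver \cite{AF}. Their effect on the completion time of unicast sessions is studied in \cite{HWZ}. Our task differs in that all nodes compute different functions, each at the minimum possible delay. The uncoded version of this task is essentially hub labeling \cite{CHKZ}, for which Kosowski, Uzna\'nski and Viennot \cite{KUV} prove a total size of $n^{2-o(1)}$ to be necessary on some sparse graphs.

\medskip
We show that coding removes this barrier. Links whose size is of the order of the \emph{square root} of the routing congestion always suffice. For scalar subsystems and bounded degree, the worst-case total is $\Theta(n^{3/2}h^{1/2})$, where $h$ is the hop diameter. The following example shows where the square root comes from.

\begin{exmp}\label{ex:one}
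Take a set of sources, a set of sinks, two further nodes $o$ and $o'$, and a set $\Pi$ of source--sink pairs. Include the edges $j\to o\to o'\to i$ for all sources $j$ and sinks $i$, and a direct edge $j\to i$ whenever $(j,i)\notin\Pi$. Every edge has delay one. Thus $\Pi$ is the set of source--sink pairs that rely on the link $o\to o'$.
\end{exmp}

Section~\ref{sec:example} treats this example. Sections~\ref{sec:problem} and~\ref{sec:main} give the general problem and the main results. We specialize them in Section~\ref{sec:special}, discuss their limitations in Section~\ref{sec:limits}, and prove them in Section~\ref{sec:proofs}.

\section{Solution to Example~\ref{ex:one}}\label{sec:example}

Source $j$ observes a scalar signal $v^j$, and sink $i$ must produce $\sum_jF^{ij}(z)v^j$. The stable filter $F^{ij}$ has delay at least three if $(j,i)\in\Pi$, and at least one otherwise.

Suppose we can assign labels $\alpha(j),\beta(i)\in\{1,\dots,k\}$ so that distinct members of $\Pi$ receive distinct pairs of labels. Node $o$ adds up the signals with each label, obtaining a vector $\xi$ with $k$ entries. It applies a $k\times k$ filter $H(z)$ and sends the result to $o'$, which passes entry $\beta(i)$ to sink $i$. The transfer function from $j$ to $i$ along this path is $z^{-3}H^{\beta(i)\alpha(j)}$. Each pair in $\Pi$ has its own entry of $H$, which we set to $z^3F^{ij}$. The other pairs suffer interference, but their sinks can subtract it using the direct edges.

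Hence a link of size $k$ can serve $k^2$ pairs. If $\Pi$ is a matching of size $k^2$, forwarding would take $k^2$ scalars. If $\Pi$ consists of all pairs among $k$ sources and $k$ sinks, then $k$ scalars are needed in general.

Three obstacles arise on a general graph. Suitable labels may not exist. The sums must pass through other narrow links before they reach the filter. Finally, there are no direct edges with which to cancel interference. We handle the first two by replacing labels with vectors, and the third by solving for all the filters jointly.

\section{Problem statement: the general case}\label{sec:problem}

Let $G(\V,\E)$ be a directed graph with $n$ nodes, at least one edge, and no loops or parallel edges. Edge $e$ has tail $e^-$, head $e^+$ and delay $d_e\in\{0,1\}$. No cycle has total delay zero. Let $D^{ij}$ be the least delay of a path from $j$ to $i$, with $D^{ii}=0$ and with $D^{ij}=\infty$ if there is no path. The control problem is that of \cite{LL}.

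\begin{prob}\label{prob}
Node $i$ has a state $x^i$ and an input $u^i$, and
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad A^{ij}=0,\ B^{ij}=0\ \text{ if } D^{ij}>1 .
\]
The vectors $x_0^i$ and $w_t^i$ are independent zero-mean Gaussians, and the covariance of $w_t^i$ does not depend on $t$. The input $u^i_t$ may depend on the states $x^j_\tau$ with $\tau\le t-D^{ij}$. The goal is to minimize
\[
J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\begin{bmatrix}x_t\\u_t\end{bmatrix}^\tp
\begin{bmatrix}Q&S\\S^\tp&R\end{bmatrix}\begin{bmatrix}x_t\\u_t\end{bmatrix}
\]
over stabilizing controllers, where the cost matrix is positive semidefinite and $R>0$.
\end{prob}

We make the assumptions of \cite[Cor.~4]{LL}. For each set $s$ that consists of all nodes reachable from some node, $(A^{ss},B^{ss})$ is stabilizable, and
$\left[\begin{smallmatrix}A^{ss}-e^{\mathrm i\omega}I&B^{ss}\\C_1&C_2\end{smallmatrix}\right]$
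has full column rank for all real $\omega$. Here $[C_1\ C_2]^\tp[C_1\ C_2]$ is the cost matrix restricted to $s$. The optimal cost is denoted by $J^*$.

Call a stable proper rational matrix $F$ \emph{structured} if each block $z^{D^{ij}}F^{ij}$ is proper, with $F^{ij}=0$ when $D^{ij}=\infty$. Put $v_0=x_0$ and $v_{t+1}=w_t$. The state-space solution in \cite[Cor.~4]{LL} shows that the optimal closed loop is $x=\Phi_xv$, $u=\Phi_uv$, where
\begin{equation}\label{eq:phi}
\Phi_x,\ \Phi_u\text{ are structured},\qquad \Phi_x(\infty)=I,\qquad (zI-A)\Phi_x-B\Phi_u=zI .
\end{equation}

\paragraph{Implementations.}
In an \emph{implementation}, node $e^-$ sends a vector in $\R^{m_e}$ along each edge $e$ at each time $t$, and node $e^+$ receives it at time $t+d_e$. Each node computes its input and its outgoing messages from its own state history and the messages it has received. The functions used must be continuous, and they may depend on $t$. We call $m_e$ the \emph{width} of $e$, and $\sum_em_e$ the \emph{traffic}.

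An implementation is \emph{linear} if these functions are linear, and \emph{LTI} if each node is a finite-dimensional linear time-invariant system. It is \emph{exact} if it produces $u=\Phi_uv$ for every $v$. An LTI implementation is \emph{stabilizing} if the closed loop is exponentially stable, including all node states and messages in transit.

\paragraph{Routings.}
A \emph{routing} assigns a positive integer length $\lambda_e$ to each edge so that, whenever $D^{ij}<\infty$, there is a unique shortest path from $j$ to $i$, and this path has delay $D^{ij}$. We call it the \emph{route} from $j$ to $i$ and write $\lambda(j,i)$ for its length. Let $N_i=\dim x^i+\dim u^i\ge1$ and $N=\sum_iN_i$. The \emph{load} of an edge and the \emph{congestion} of the routing are
\[
L_e=\sum_{(j,i):\text{ route from $j$ to $i$ uses }e}N_iN_j,\qquad L=\max_eL_e .
\]

The \emph{hop diameter} $h$ is the least integer such that every pair with $D^{ij}<\infty$ is joined by a minimum-delay path with at most $h$ edges. Number the edges $e=0,\dots,|\E|-1$. The lengths $\lambda_e=2^{|\E|}(nd_e+1)+2^e$ order simple paths by delay, then by number of edges, and then break all ties. They therefore define a routing, and it satisfies
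\begin{equation}\label{eq:sumload}
\textstyle\sum_eL_e\le hN^2 .
\end{equation}

\section{Main results}\label{sec:main}

The first result is a construction that works on every graph.

\begin{thm}\label{thm:upper}
For every instance of Problem~\ref{prob}, every routing and every integer $\theta\ge1$, there is an exact stabilizing LTI implementation with
\begin{equation}\label{eq:width}
m_e\le4\theta+3L_e/\theta\qquad\text{for all }e\in\E .
\end{equation}
In particular, there is one with all widths at most $7\lceil\sqrt L\,\rceil$, and there is one with traffic at most $11N\sqrt{h|\E|}$.
\end{thm}
\begin{proof}See Sections~\ref{sec:trees}--\ref{sec:loop}.\end{proof}

The traffic bound has the right order, and neither nonlinearity nor time variation improves it.

\begin{thm}\label{thm:lower}
Let $g,\ell\ge2$ be powers of two with $\ell\ge\log_2g$. There is a strongly connected graph with unit delays, in- and out-degrees at most three,
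\[
5g^2\ell\le n\le7g^2\ell\qquad\text{and}\qquad\ell\le h\le21\ell,
\]
together with an instance of Problem~\ref{prob} with scalar states and inputs, for which the following hold.
\begin{enumerate}
\item[(i)] Every exact implementation has traffic at least $g^3\ell^2\ge n^{3/2}h^{1/2}/85$.
\item[(ii)] Every linear implementation with traffic at most $g^3\ell^2/2$ has $J\ge\bigl(1+\frac1{4h}\bigr)J^*$.
\end{enumerate}
\end{thm}
\begin{proof}See Section~\ref{sec:lowerproof}.\end{proof}

Next we show that the mixing of signals seen in Example~\ref{ex:one} cannot be avoided. A \emph{channel} is one coordinate of the message on one edge. In a linear implementation, a channel \emph{depends on} node $j$ if its value at some time depends on $v^j$. It \emph{influences} node $i$ if perturbing it at some time changes some $u^i_t$. Call the implementation \emph{unmixed} if each channel depends on at most one node or influences at most one node. For a dynamically decoupled plant, this covers any combination of forwarding disturbances and accumulating sums for individual actuators.

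\begin{thm}\label{thm:mix}
There is a sequence of instances with scalar subsystems, decoupled dynamics, unit delays and $n\to\infty$, for which every exact unmixed linear implementation has traffic at least $n^{2-o(1)}$, while Theorem~\ref{thm:upper} gives traffic at most $n^{3/2+o(1)}$.
\end{thm}
\begin{proof}See Section~\ref{sec:mixproof}.\end{proof}

Finally, a parameter count shows that no strongly connected graph of bounded degree allows LTI implementations with widths of order below $\sqrt n$ for all plants.

\begin{prop}\label{prop:every}
Let $G$ be strongly connected, with in- and out-degrees at most $d$, and let $C\ge1$. There is an instance on $G$ with scalar subsystems for which every stabilizing LTI implementation with $J\le CJ^*$ has an edge of width at least $(\sqrt n-1)/d$.
\end{prop}
\begin{proof}See Section~\ref{sec:everyproof}.\end{proof}

\subsection{Extension to the finite-horizon case}

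For a finite horizon and time-varying data of constant dimensions, the optimal controller is given by \cite[Thm.~2]{LL}. The maps $\Phi_x$ and $\Phi_u$ are then block lower triangular in time, $\Phi_x$ has identity diagonal blocks, and $v^j_\tau$ affects $x^i_t$ and $u^i_t$ only if $t\ge\tau+D^{ij}$.

\begin{cor}\label{cor:finite}
For every routing and every integer $\theta\ge1$, the finite-horizon optimal controller has an exact linear implementation that satisfies \eqref{eq:width}. Its local memory may grow with the horizon.
\end{cor}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

\section{Specialization to graphs of bounded degree}\label{sec:special}

\begin{cor}[Worst-case traffic]
Let $\log_2n\le h\le n$ and $n\ge4$. Consider instances with scalar subsystems, in- and out-degrees at most three, $O(n)$ nodes and hop diameter $O(h)$. The least traffic of an exact implementation is $\Theta(n^{3/2}h^{1/2})$ in the worst case.
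\end{cor}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}, with $N$ and $|\E|$ both $O(n)$. For the lower bound, apply Theorem~\ref{thm:lower} with the least powers of two such that $\ell\ge h$ and $g\ge\max(2,\sqrt{n/\ell})$.
\end{proof}

For a single link, Theorem~\ref{thm:upper} and Proposition~\ref{prop:every} nearly meet whenever the congestion is nearly linear. On any strongly connected graph of bounded degree that has a routing with $L=O(n\log n)$, the largest width needed by exact stabilizing LTI implementations lies between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$, in the worst case over plants with scalar subsystems.

The construction also reduces memory. We count node states and messages in transit as states.

\begin{cor}[Memory]\label{cor:memory}
If $G$ is strongly connected and all delays equal one, there is an exact stabilizing LTI implementation with traffic $O(N\sqrt{h|\E|})$ and $O(hN\sqrt{h|\E|})$ states in total.
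\end{cor}
\begin{proof}See Appendix~\ref{app:memory}.\end{proof}

For scalar subsystems, bounded degree and $h=O(\log n)$, this gives $O(n^{3/2}\log^{3/2}n)$ states. Theorem~\ref{thm:lower} shows that $\Omega(n^{3/2}\log^{1/2}n)$ can be necessary. In \cite[Thm.~3]{LL}, every node of such a graph stores a vector as large as the global state, so the total there is at least $n^2$.

\section{Limitations}\label{sec:limits}

\paragraph{Precision.}
As in \cite{LL}, links carry real numbers without noise. Our construction uses very small and very large gains, and we prove nothing about quantization or numerical conditioning.

\paragraph{Particular graphs and costs.}
The bounds are tight in the worst case, and a given graph may allow smaller messages. The lower bounds use costs that couple distant nodes. They do not address costs that couple only neighbors.

\paragraph{Approximate optimality.}
Theorem~\ref{thm:lower}(ii) excludes a relative loss below $1/(4h)$, and only for linear implementations. Proposition~\ref{prop:every} excludes any constant factor, but its proof uses time invariance. The traffic that time-varying implementations need in order to come within a constant factor of $J^*$ is not determined here.

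\section{Proof of main results}\label{sec:proofs}

Theorem~\ref{thm:upper} rests on the following statement about filters.

\begin{prop}\label{prop:filter}
Let $F$ be structured, with at most $N_i$ scalar inputs and at most $N_i$ scalar outputs at each node $i$. For every routing and every integer $\theta\ge1$, there is an internally stable network of LTI nodes that has transfer matrix $F$ and satisfies \eqref{eq:width}. At node $i$, the local feedthrough from its inputs of $F$ to its outputs of $F$ is $F^{ii}(\infty)$.
\end{prop}

We prove this in the next three subsections.

\subsection{Heavy edges and cores}\label{sec:trees}

Index the scalar inputs by $p$ and the scalar outputs by $q$, and let $\bar p$ and $\bar q$ be their nodes. A \emph{demand} is a pair $\pi=(p,q)$ such that $\bar q$ is reachable from $\bar p$. Write $\lambda(\pi)$ and $D(\pi)$ for the length and delay of its route. At most $L_e$ demands use edge $e$. Since shortest paths are unique, every subpath of a route is a route.

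Call $e$ \emph{$p$-heavy} if more than $\theta$ demands with input $p$ use it, and \emph{$q$-heavy} if more than $\theta$ demands with output $q$ use it. If $f$ precedes $e$ on a route from $\bar p$, then every route from $\bar p$ through $e$ also uses $f$. Hence the $p$-heavy edges form a tree $\T_p$ of routes directed away from $\bar p$. Likewise, the $q$-heavy edges form a tree $\T_q$ of routes directed toward $\bar q$. Either tree may consist of its root alone.

On the route of $(p,q)$, the $p$-heavy edges form an initial segment and the $q$-heavy edges form a final segment. The remaining edges are consecutive, and we call them the \emph{core} of the demand. Let $\Pi_e$ be the set of demands whose core contains $e$, and let $\Pi=\bigcup_e\Pi_e$. By definition, each input and each output occurs in at most $\theta$ members of $\Pi_e$.

An \emph{exit} of $p$ is an edge outside $\T_p$ whose tail is in $\T_p$. An \emph{entrance} of $q$ is an edge outside $\T_q$ whose head is in $\T_q$. If a node on the route of $(p,q)$ lies in $\T_p$, then the whole route up to that node lies in $\T_p$, and the symmetric statement holds for $\T_q$. This leaves two cases.
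\begin{itemize}
\item If the core is nonempty, its first edge is the only exit of $p$ on the route, and its last edge is the only entrance of $q$ on the route.
\item If the core is empty, some node of the route lies in both $\T_p$ and $\T_q$.
\end{itemize}

The two families of trees are given uncoded channels. We forward the input $v^p$ along $\T_p$, so each node $i$ of this tree holds $v^{p,i}=z^{-D^{i\bar p}}v^p$. We accumulate output $q$ along $\T_q$, so a contribution made at node $i$ of this tree reaches the output with delay $D^{\bar qi}$. These channels use at most $2L_e/\theta$ scalars on edge $e$.

\subsection{Signatures}

Fix vectors $c_q\in\R^{2\theta}$ such that any $2\theta$ or fewer of them are linearly independent. Vandermonde vectors have this property. The next lemma replaces the labels of Section~\ref{sec:example}. Independence conditions like (i) also arise for tensor codes \cite{GHK}. Property (ii) is what allows the signals to pass through the upstream links.

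\begin{lem}\label{lem:peel}
Let $\Sigma$ be a set of pairs $(p,q)$, where $p\in\{1,\dots,P\}$, in which each $p$ and each $q$ occurs at most $\theta$ times. There are vectors $\beta_1,\dots,\beta_P$ such that
\begin{enumerate}
\item[(i)] the matrices $c_q\beta_p^\tp$, $(p,q)\in\Sigma$, are linearly independent;
\item[(ii)] for every interval $I\subseteq\{1,\dots,P\}$, the span of $\{\beta_p:p\in I\}$ has dimension at most $2\theta+|\Sigma(I)|/\theta$, where $\Sigma(I)=\{(p,q)\in\Sigma:p\in I\}$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:peel}.\end{proof}

Let $\kappa_e=2\theta+\lfloor L_e/\theta\rfloor$. Our parameters are a matrix $\Gamma_{ef}\in\R^{\kappa_e\times\kappa_f}$ for each pair of edges with $f^+=e^-$, and a vector $\gamma_{ep}\in\R^{\kappa_e}$ for each exit $e$ of each input $p$. Let $(p,q)\in\Pi_e$, and let $e_1,\dots,e_s=e$ be its core up to $e$. This path depends only on $p$ and $e$. The \emph{signature} of $p$ on $e$ is
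\[
\beta_{ep}=\Gamma_{e_se_{s-1}}\cdots\Gamma_{e_2e_1}\gamma_{e_1p}.
\]

\begin{lem}\label{lem:generic}
The parameters can be chosen so that, for every edge $e$, the matrices $c_q\beta_{ep}^\tp$, $(p,q)\in\Pi_e$, are linearly independent.
\end{lem}
\begin{proof}
Independence at $e$ means that a Gram determinant is nonzero, and this determinant is a polynomial in the parameters. A product of nonzero polynomials is nonzero. As in \cite{KM}, it therefore suffices to find parameters for one edge $e$ at a time.

For each input $p$ occurring in $\Pi_e$, let $\mathcal P_p$ be the path $e_1,\dots,e_s$ above. Two such paths that share an edge agree from that edge onward. Hence any two of the sets $I_f=\{p:f\in\mathcal P_p\}$ are nested or disjoint, and we can number the inputs so that every $I_f$ is an interval. Apply Lemma~\ref{lem:peel} to $\Sigma=\Pi_e$ with this numbering. Every demand in $\Sigma(I_f)$ uses $f$, so $U_f=\operatorname{span}\{\beta_p:p\in I_f\}$ has dimension at most $\kappa_f$.

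Choose injective linear maps $\iota_f:U_f\to\R^{\kappa_f}$. If $f'$ follows $f$ on one of the paths, then $U_f\subseteq U_{f'}$, so we can choose $\Gamma_{f'f}$ with $\Gamma_{f'f}\iota_f=\iota_{f'}$ on $U_f$. If $f$ is the first edge of $\mathcal P_p$, put $\gamma_{fp}=\iota_f\beta_p$. Then $\beta_{ep}=\iota_e\beta_p$, and independence follows from Lemma~\ref{lem:peel}(i).
\end{proof}

Fix such parameters. For each $\pi\in\Pi$, choose an edge $e(\pi)$ of its core. By Lemma~\ref{lem:generic}, there is a matrix $Z_\pi\in\R^{2\theta\times\kappa_{e(\pi)}}$ such that, for all $(p,q)\in\Pi_{e(\pi)}$,
\begin{equation}\label{eq:dual}
c_q^\tp Z_\pi\beta_{e(\pi)p}=\begin{cases}1&\text{if }(p,q)=\pi,\\0&\text{otherwise.}\end{cases}
\end{equation}

\subsection{The coded messages}\label{sec:coded}

Let $\epsilon>0$ be small, and let $\psi_\pi(z)$, $\pi\in\Pi$, be stable proper scalar filters. Both will be chosen below. Put $H_e=\sum_{\pi:\,e(\pi)=e}\psi_\pi Z_\pi$. In addition to its uncoded channels, edge $e$ carries
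\begin{align}
\xi^e&=\epsilon^{\lambda_e}\Bigl(\sum_{f^+=e^-}\Gamma_{ef}z^{-d_f}\xi^f+\sum_{p:\ e\text{ is an exit of }p}\epsilon^{\lambda(\bar p,e^-)}\gamma_{ep}\,v^{p,e^-}\Bigr)\in\R^{\kappa_e},\label{eq:xi}\\
\eta^e&=H_e\xi^e+\epsilon^{\lambda_e}\sum_{f^+=e^-}z^{-d_f}\eta^f\in\R^{2\theta}.\label{eq:eta}
\end{align}
Whenever $e$ is an entrance of $q$, node $e^+$ contributes $\epsilon^{\lambda(e^+,\bar q)}c_q^\tp z^{-d_e}\eta^e$ to output $q$. Each of these quantities is computed from data available at the node concerned. The width of $e$ is at most $2L_e/\theta+\kappa_e+2\theta$, which gives \eqref{eq:width}. There is no algebraic loop, because no cycle has delay zero. The recursions \eqref{eq:xi} and \eqref{eq:eta} have loop gain $O(\epsilon)$, so they are stable for small $\epsilon$.

We now expand the recursions. A \emph{marked walk} from $p$ to $q$ is a walk $\W$ made of a path in $\T_p$ from $\bar p$, then edges $e_1,\dots,e_r$, and then a path in $\T_q$ to $\bar q$. Here $e_1$ is an exit of $p$, $e_r$ is an entrance of $q$, and one index $s\in\{1,\dots,r\}$ is marked. Write $\lambda(\W)$ and $d(\W)$ for its length and delay. The transfer function from $p$ to $q$ is
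\begin{equation}\label{eq:walks}
\tilde F_{qp}=\sum_{\text{marked walks}}\epsilon^{\lambda(\W)}z^{-d(\W)}\,c_q^\tp H_{e_s}\Gamma_{e_se_{s-1}}\cdots\Gamma_{e_2e_1}\gamma_{e_1p}.
\end{equation}
This is zero if $(p,q)$ is not a demand. Otherwise it is stable, with delay at least that of the route.

Let $\pi=(p,q)\in\Pi$. If $\W$ is the route of $\pi$, then $e_1,\dots,e_r$ is the core. By \eqref{eq:dual}, these terms of \eqref{eq:walks} add up to $\epsilon^{\lambda(\pi)}z^{-D(\pi)}\psi_\pi$. Every other walk has $\lambda(\W)\ge\lambda(\pi)+1$ and $d(\W)\ge D(\pi)$. Therefore
\begin{equation}\label{eq:system}
\epsilon^{-\lambda(\pi)}z^{D(\pi)}\tilde F_{qp}=\psi_\pi+\sum_{\sigma\in\Pi}\Lambda_{\pi\sigma}(z)\,\psi_\sigma ,
\end{equation}
where $\Lambda$ is proper and does not depend on $\psi$. It is rational because the network is finite.

For each $r$ there are at most $r|\E|^r$ marked walks from $p$ to $q$. Each constant $c_q^\tp Z_\sigma\Gamma\cdots\Gamma\gamma$ has magnitude at most $C_0^r$, for some $C_0$ independent of $\epsilon$. Also $\lambda(\W)\ge r$. Hence the absolute values of all the terms of $\Lambda_{\pi\sigma}$ sum to at most
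\begin{equation}\label{eq:small}
\sum_{r\ge1}r\,(C_0|\E|)^r\,\epsilon^{\max(1,\,r-\lambda(\pi))}=O(\epsilon).
\end{equation}
Fix $\epsilon$ small enough that $\|\Lambda\|_{\mathcal H_\infty}<1$. Then $(I+\Lambda)^{-1}$ is stable, proper and rational. Since $F$ is structured, the functions $\epsilon^{-\lambda(\pi)}z^{D(\pi)}F_{qp}$ are stable and proper. We can thus solve \eqref{eq:system} for stable proper filters $\psi_\pi$ that give $\tilde F_{qp}=F_{qp}$ for all demands in $\Pi$ simultaneously.

It remains to serve each demand $\pi=(p,q)$ with empty core. Choose a node $i$ of its route that lies in both $\T_p$ and $\T_q$. This node contributes
\begin{equation}\label{eq:direct}
z^{D(\pi)}\bigl(F_{qp}-\tilde F_{qp}\bigr)\,v^{p,i}
\end{equation}
to output $q$. The filter in \eqref{eq:direct} is stable and proper. Because $D^{i\bar p}+D^{\bar qi}=D(\pi)$, it changes entry $(q,p)$ to $F_{qp}$. It changes no other entry.

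The network now has transfer matrix $F$. With minimal realizations of the local filters, it is a cascade of stable systems, so it is internally stable. The only local connection from an input $p$ to an output $q$ at the same node is \eqref{eq:direct}. In that case $\tilde F_{qp}(\infty)=0$, since every nonempty closed walk has positive delay. This proves Proposition~\ref{prop:filter}.\qed

\subsection{Closing the loop}\label{sec:loop}

We use the disturbance-reconstruction architecture of \cite{WMD}. Apply Proposition~\ref{prop:filter} to
\[
F=\begin{bmatrix}\Phi_x-I\\ \Phi_u\end{bmatrix},\qquad\text{and connect it by}\qquad
\begin{bmatrix}\hat x\\u\end{bmatrix}=F\hat v,\quad\hat v=x-\hat x .
\]
There is no local feedthrough from $\hat v^i$ to $\hat x^i$. At each time, process the nodes in an order compatible with the zero-delay edges. Node $i$ can then compute $\hat x^i_t$, followed by $\hat v^i_t$, followed by its input and its messages.

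For any initial state of the network, we have $x=\Phi_x\hat v+\delta^x$ and $u=\Phi_u\hat v+\delta^u$, where the free responses $\delta^x,\delta^u$ decay exponentially. Substituting into the plant equation and using \eqref{eq:phi} gives
\[
\hat v_{t+1}=w_t-\bigl(\delta^x_{t+1}-A\delta^x_t-B\delta^u_t\bigr).
\]
If the network starts at rest, then $\hat v=v$, so the implementation is exact. If $w=0$, then $\hat v$ decays exponentially from every initial condition. So do the network state and $x=\hat v+\hat x$. Thus the implementation is stabilizing.

Taking $\theta=\lceil\sqrt L\,\rceil$ gives the bound on the widths. For the traffic, use the routing of \eqref{eq:sumload} and $\theta=\lceil N\sqrt{h/|\E|}\,\rceil$. Since $|\E|\le N^2$, we have $\theta\le2N\sqrt{h/|\E|}$. Summing \eqref{eq:width} then gives at most $(8+3)N\sqrt{h|\E|}$. This proves Theorem~\ref{thm:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

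All our lower bounds use scalar subsystems of the form
\begin{equation}\label{eq:plant}
x_{t+1}=ax_t+w_t,\qquad\text{with stage cost }|u_t-Mx_t|^2,
\end{equation}
where $0<a<1$ and each $v_t$ has identity covariance. The assumptions of Section~\ref{sec:problem} hold because $A=aI$ is stable and $R=I$. The inputs do not affect the states, so the optimal input is the conditional mean of $(Mx_t)^i$ given the information of node $i$. Setting $x_t=0$ for $t<0$, this is
\begin{equation}\label{eq:opt}
u^{*i}_t=\sum_{j:\,D^{ij}<\infty}M^{ij}a^{D^{ij}}x^j_{t-D^{ij}}.
\end{equation}
On a strongly connected graph, it follows that
\begin{equation}\label{eq:optcost}
J^*=\sum_{i,j}(M^{ij})^2\,\frac{1-a^{2D^{ij}}}{1-a^2}\le\sum_{i,j}(M^{ij})^2D^{ij}.
\end{equation}

\paragraph{The graph.}
Put $k=g\ell$. A \emph{gadget} consists of two complete binary trees whose roots are joined by an edge. One tree has $k$ leaves, called \emph{terminals}, and the other has $g$ leaves, called \emph{gates}. Take $g$ source gadgets and $g$ sink gadgets. For all $\alpha,\beta\in\{1,\dots,g\}$, join gate $\beta$ of source gadget $\alpha$ to gate $\alpha$ of sink gadget $\beta$ by a path with $\ell$ edges, called a \emph{bridge}. Replace every edge by two opposite edges of delay one.

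The degrees are at most three, and $n=5g^2\ell+3g^2-4g$. Within a gadget, each terminal is at distance $\delta=\log_2k+1+\log_2g\le3\ell$ from each gate, and any two nodes are within distance $2\delta$. Every node is within distance $\ell/2$ of a gadget, and any two gadgets are linked by at most two bridges. Thus $h\le3\ell+6\delta\le21\ell$.

Let $\Delta=2\delta+\ell$. A walk from a terminal of source gadget $\alpha$ to a terminal of sink gadget $\beta$ has at least $\Delta$ edges, so $\ell\le\Delta\le h$. If it has exactly $\Delta$ edges, it crosses bridge $(\alpha,\beta)$. In that case it reaches each forward edge $e$ of the bridge after a number of steps $t_e$ that does not depend on the terminals.

Use \eqref{eq:plant} with $a^{2\Delta}=1/2$. Let the block of $M$ from the terminals of each source gadget to those of each sink gadget be $I_k$, and let all other entries be zero.

\paragraph{Each bridge is a bottleneck.}
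Fix a time $\tau$ and a forward edge $e$ of bridge $(\alpha,\beta)$. Vary the vector $v^\alpha_\tau\in\R^k$ of disturbances at the terminals of source gadget $\alpha$, holding all other disturbances fixed. Let $u^\beta_{\tau+\Delta}\in\R^k$ be the inputs at the terminals of sink gadget $\beta$. We claim that they depend on $v^\alpha_\tau$ only through the message $\mu$ sent on $e$ at time $\tau+t_e$.

Indeed, suppose two values of $v^\alpha_\tau$ give different inputs. A node can act differently in the two runs only if its own state history differs, or a message that it has received differs. Tracing differences backward gives a walk from a terminal of source gadget $\alpha$, along which differing messages are sent at increasing times in $[\tau,\tau+\Delta)$. This walk has exactly $\Delta$ edges and involves no waiting, so one of these messages is $\mu$. This proves the claim.

In an exact implementation, \eqref{eq:opt} shows that $u^\beta_{\tau+\Delta}$ equals $a^\Delta v^\alpha_\tau$ plus a constant. Hence $v_\tau^\alpha\mapsto\mu$ is a continuous injection from $\R^k$ to $\R^{m_e}$. Invariance of domain gives $m_e\ge k$. This is a dimension argument of the kind used in \cite{Abelson}. The bridges have $g^2\ell$ forward edges, so the traffic is at least $g^2\ell k=g^3\ell^2$. Since $7^{3/2}\sqrt{21}<85$, part (i) follows.

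Now take a linear implementation, and let $m_{\alpha\beta}$ be the least width of a forward edge of bridge $(\alpha,\beta)$. By the claim, the matrix coefficient of $v^\alpha_\tau$ in $u^\beta_{\tau+\Delta}$ has rank at most $m_{\alpha\beta}$. Its squared Frobenius distance from $a^\Delta I_k$ is therefore at least $(k-m_{\alpha\beta})/2$. By orthogonality of the conditional mean, the excess stage cost is $\mathbb E|u_t-u^*_t|^2$. The disturbances are independent with unit variance, so
\[
J-J^*\ge\frac12\sum_{\alpha,\beta}(k-m_{\alpha\beta})\ge\frac12\Bigl(g^2k-\frac1\ell\sum_em_e\Bigr)\ge\frac{g^2k}4 .
\]
By \eqref{eq:optcost}, $J^*\le g^2k\Delta\le g^2kh$. Part (ii) follows.\qed

\subsection{Proof of Theorem~\ref{thm:mix}}\label{sec:mixproof}

We use a directed version of the graph in \cite{KUV}. Let $s=2^r$, and take layers $0,\dots,2r$, each a copy of $\{1,\dots,s\}^r$. Consider $y$ in layer $t-1$ and $y'$ in layer $t$. If they agree outside coordinate $t$ (taken modulo $r$), join $y$ to $y'$ by a directed path of $1+|y-y'|^2$ unit-delay edges. Then $n$ and $|\E|$ are $2^{r^2+O(r)}$, and $h\le2rs^2=2^{O(r)}$. Theorem~\ref{thm:upper} gives traffic at most $n^{3/2+o(1)}$.

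Use \eqref{eq:plant} with $M^{ij}=1$ when $j$ is in layer $0$ and $i$ is in layer $2r$, and $M^{ij}=0$ otherwise. A path from such a $j$ to such an $i$ is determined by its node $y$ in layer $r$. Its delay is $2r+|j-y|^2+|y-i|^2$. If $i-j$ has even coordinates, the unique minimizer is the midpoint $y=(i+j)/2$. There are $s^{2r}/2^r$ pairs of this kind.

Fix such a pair and an exact linear implementation. By \eqref{eq:opt}, the coefficient of $v^j_0$ in $u^i_{D^{ij}}$ is nonzero. Only the minimum-delay path contributes to this coefficient. By linearity, it is a sum over the channels leaving $y$, where each term is the coefficient of $v_0^j$ in the channel times the effect of the channel on $u^i_{D^{ij}}$. So some channel leaving $y$ depends on $j$ and influences $i$.

Two distinct pairs with the same midpoint differ in both $j$ and $i$. In an unmixed implementation they cannot share this channel. Pairs with different midpoints use different edges. The traffic is therefore at least $2^{2r^2-r}=n^{2-o(1)}$.\qed

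\subsection{Proof of Proposition~\ref{prop:every}}\label{sec:everyproof}

Let $m$ be the largest integer below $(\sqrt n-1)/d$. Consider an LTI implementation with scalar subsystems and all widths at most $m$, and pad the widths to $m$. Each node then has at most $1+dm<\sqrt n$ scalar inputs, and the same bound holds for its outputs. Absorb the edge delays into the nodes. At a fixed $z$, the transfer matrices of all the nodes together have fewer than $n^2$ entries.

Eliminating the messages expresses the controller $K(z)\in\mathbb C^{n\times n}$ as a fixed rational function of these entries. The elimination is valid for all but finitely many $z$, because there are no zero-delay cycles. Any $n^2$ rational functions of fewer than $n^2$ variables are algebraically dependent. So there is a nonzero polynomial $\chi$, depending only on $G$ and $m$, such that $\chi(K(z))=0$ for all but finitely many $z$.

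Choose a real matrix $M$ with $\chi(M)\ne0$. Let $\rho>0$ be its Frobenius distance from the complex zero set of $\chi$. For the plant \eqref{eq:plant}, every such implementation that is stabilizing has
\[
J=\frac1{2\pi}\int_0^{2\pi}\frac{\|K(e^{\mathrm i\omega})-M\|_F^2}{|e^{\mathrm i\omega}-a|^2}\,d\omega\ge\frac{\rho^2}{1-a^2}.
\]
The bound \eqref{eq:optcost} on $J^*$ does not depend on $a$. Taking $a$ close enough to one gives $J>CJ^*$.\qed

\section{Conclusion}

The optimal controller of \cite{LL} can be run exactly, on any graph, over links whose width is of the order of the square root of the routing congestion. For scalar subsystems and bounded degree, the resulting traffic $O(n^{3/2}h^{1/2})$ is optimal in the worst case, and forwarding and summation alone cannot attain it. It remains open whether the same widths can be achieved with well-conditioned gains.

\begin{thebibliography}{99}\small
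\bibitem{Abelson} H.~Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM}, 27(2), 1980.
\bibitem{AM} J.~Anderson and N.~Matni. Structured state space realizations for SLS distributed controllers. \emph{Allerton Conference}, 2017.
\bibitem{AF} R.~Appuswamy and M.~Franceschetti. Computing linear functions by linear coding over networks. arXiv:1102.4825.
\bibitem{CHKZ} E.~Cohen, E.~Halperin, H.~Kaplan, and U.~Zwick. Reachability and distance queries via 2-hop labels. \emph{SIAM J. Comput.}, 32(5), 2003.
\bibitem{GHK} P.~Gopalan, G.~Hu, S.~Kopparty, S.~Saraf, C.~Wang, and S.~Yekhanin. Maximally recoverable codes for grid-like topologies. \emph{SODA}, 2017.
\bibitem{HWZ} B.~Haeupler, D.~Wajc, and G.~Zuzic. Network coding gaps for completion times of multiple unicasts. arXiv:1905.02805.
\bibitem{KM} R.~Koetter and M.~M\'edard. An algebraic approach to network coding. \emph{IEEE/ACM Trans. Networking}, 11(5), 2003.
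\bibitem{KUV} A.~Kosowski, P.~Uzna\'nski, and L.~Viennot. Hardness of exact distance queries in sparse graphs through hub labeling. arXiv:1902.07055.
\bibitem{LD} A.~Lamperski and J.~C. Doyle. The $\mathcal H_2$ control problem for quadratically invariant systems with delays. arXiv:1312.7724.
\bibitem{LL} A.~Lamperski and L.~Lessard. Optimal decentralized state-feedback control with sparsity and delays. \emph{Automatica}, 58, 2015. arXiv:1306.0036.
\bibitem{LKR} L.~Lessard, M.~Kristalny, and A.~Rantzer. On structured realizability and stabilizability of linear systems. \emph{American Control Conference}, 2013.
\bibitem{NH} J.~Noh and S.~Han. Communication architecture co-design for distributed control via system level synthesis. arXiv:2609.15341.
\bibitem{PS} S.~Y. Park and A.~Sahai. Network coding meets decentralized control: network linearization and capacity-stabilizability equivalence. arXiv:1308.5045.
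\bibitem{Rantzer} A.~Rantzer. Realizability and internal model control on networks. arXiv:1812.07748.
\bibitem{SP} P.~Shah and P.~A. Parrilo. $\mathcal H_2$-optimal decentralized control over posets: a state-space solution for state-feedback. arXiv:1111.1498.
\bibitem{Shin} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman, and M.~Anitescu. Near-optimal distributed linear-quadratic regulator for networked systems. arXiv:2204.05551.
\bibitem{TA} S.-H. Tseng and J.~Anderson. Deployment architectures for cyber-physical control systems. arXiv:1911.01510.
\bibitem{VE} A.~S.~M. Vamsi and N.~Elia. Optimal distributed controllers realizable over arbitrary networks. \emph{IEEE Trans. Automatic Control}, 61(1), 2016.
\bibitem{WMD} Y.-S. Wang, N.~Matni, and J.~C. Doyle. A system level approach to controller synthesis. arXiv:1610.04815.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:peel}}\label{app:peel}

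If $\Sigma$ is empty, take all the vectors to be zero. Otherwise we remove the pairs in rounds, and each round supplies one coordinate of the vectors.

Let $\Sigma_r$ be the set of pairs remaining at the start of round $r$, with $\Sigma_1=\Sigma$. Let $p_r\le P$ be the largest index for which
\[
\mathcal N_r=\{q:(p,q)\in\Sigma_r\text{ for some }p\le p_r\}
\]
has at most $2\theta$ elements. For each $q\in\mathcal N_r$, remove the pair $(p(q),q)\in\Sigma_r$ whose first entry is smallest. Define coordinate $r$ of $\beta_p$ to be $\tau_r^{\,p}$ if $p\le p_r$ and $p$ occurs in $\Sigma_r$, and zero otherwise. The numbers $\tau_r>0$ are chosen below. The rounds have three properties.
\begin{enumerate}
\item[(a)] The sequence $p_r$ is nondecreasing, because $\Sigma_r$ shrinks.
\item[(b)] If $p_r<P$, then round $r$ removes more than $\theta$ pairs. Indeed, including $p_r+1$ would add at most $\theta$ elements to $\mathcal N_r$ and would bring its size above $2\theta$.
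\item[(c)] If $p\le p_r$, then $p$ does not occur in $\Sigma_{r+\theta}$. Indeed, while $(p,q)$ remains, $q$ loses a pair in every round from $r$ onward, and $q$ has at most $\theta$ pairs.
\end{enumerate}
Every round removes at least one pair, so there is a last round $\bar r$. By maximality of $p_{\bar r}$, we have $p_{\bar r}=P$.

\emph{Part (i).} Let $\beta_p^{(r)}$ consist of coordinates $r,\dots,\bar r$ of $\beta_p$. We choose $\tau_{\bar r},\dots,\tau_1$ in turn so that the matrices $c_q\beta_p^{(r)\tp}$, $(p,q)\in\Sigma_r$, are independent. The statement is vacuous for $r=\bar r+1$. Assume it for $r+1$, and suppose that
\[
\sum_{(p,q)\in\Sigma_r}X_{pq}\,c_q\beta_p^{(r)\tp}=0,
\]
where we set $X_{pq}=0$ for pairs outside $\Sigma_r$. The column belonging to round $r$ involves only the vectors $c_q$ with $q\in\mathcal N_r$. These are independent, so
\[
X_{p(q),q}=-\sum_{p(q)<p\le p_r}\tau_r^{\,p-p(q)}X_{pq}\qquad(q\in\mathcal N_r).
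\]
Substituting this into the other columns gives
\[
\sum_{(p,q)\in\Sigma_{r+1}}X_{pq}\bigl(c_q\beta_p^{(r+1)\tp}+O(\tau_r)\bigr)=0,
\]
where the error terms do not depend on $X$. For small $\tau_r$, the matrices in parentheses are independent. Hence $X$ vanishes on $\Sigma_{r+1}$, and therefore on $\Sigma_r$.

\emph{Part (ii).} Let $I=[p',p'']$. Let $r'$ be the first round with $p_r\ge p'$, and let $r''$ be the first round with $p_r\ge p''$. By (c), the vectors $\beta_p$ with $p\in I$ are supported on coordinates $r$ with $r'\le r<r''+\theta$.

Consider a round $r$ with $r'+\theta\le r<r''$. By (b), it removes more than $\theta$ pairs. Their first entries are at most $p_r<p''$, and by (c) they exceed $p'$. So all these pairs lie in $\Sigma(I)$. It follows that $r''-r'-\theta\le|\Sigma(I)|/\theta$, and the support has at most $2\theta+|\Sigma(I)|/\theta$ coordinates.\qed

\section{Proof of Corollary~\ref{cor:finite}}\label{app:finite}

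Form $F$ as in Section~\ref{sec:loop}, and extend its entries by zero to bounded operators on $\ell_2(\mathbb Z)$. Let $z^{-1}$ denote the unit delay, which is an isometry. Keep the construction of Section~\ref{sec:coded}, but allow each $\psi_\pi$ to be a bounded causal operator.

A term of \eqref{eq:walks} is now a constant multiple of $z^{-d''}\psi_\sigma z^{-d'}$. Here $d'$ is the delay of the walk up to the tail of the marked edge, and $d''$ is the remaining delay. Let $d'_\pi$ and $d''_\pi$ be these delays for the route of $\pi$ marked at $e(\pi)$. Multiply the equation $\tilde F_{qp}=F_{qp}$ by $\epsilon^{-\lambda(\pi)}z^{d''_\pi}$ on the left and by $z^{d'_\pi}$ on the right.

The right-hand side becomes a bounded causal operator. On the left, the route contributes $\psi_\pi$. Each other term is a multiple of $z^{d''_\pi-d''}\psi_\sigma z^{d'_\pi-d'}$. This operator has the same norm as $\psi_\sigma$, and it is causal because $d'+d''\ge D(\pi)$. By \eqref{eq:small}, we obtain an equation whose linear map is the identity plus a map of norm $O(\epsilon)$, on the Banach space of tuples of bounded causal operators. A Neumann series solves it.

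For a demand with empty core, replace the filter in \eqref{eq:direct} by the causal operator $z^{D^{\bar qi}}(F_{qp}-\tilde F_{qp})z^{D^{i\bar p}}$. Close the loop as before. Then $x=\Phi_x\hat v$ and $u=\Phi_u\hat v$, which is the optimal trajectory for the disturbance $\hat v$. The plant equation forces $\hat v=v$.\qed

\section{Proof of Corollary~\ref{cor:memory}}\label{app:memory}

Start from the network of Section~\ref{sec:loop} with traffic $\mathsf m\le11N\sqrt{h|\E|}$. Truncate each filter $\psi_\pi$, and each filter in \eqref{eq:direct}, to its first $2h$ impulse response coefficients. The nodes then need to store only the last $2h$ values of the signals $\xi^e$ and $v^{p,i}$. The new network is stable and has $O(h(\mathsf m+N))$ states. Its transfer matrix $F'$ agrees with $F$ at all lags below $2h$.

In the solution of \cite[Cor.~4]{LL}, every disturbance reaches the information-graph node $\V$ within $h$ steps. From then on, its response evolves under a single closed-loop matrix of order at most $N$. Hence $F$ has McMillan degree at most $(h+1)N$. Advancing an impulse response does not increase its Hankel rank. So $z^{2h}(F-F')$ is stable and proper, with McMillan degree $O(h(\mathsf m+N))$.

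Place a minimal realization of this filter at any one node. Send each scalar input to that node along a shortest path, buffered so that its delay is exactly $h$. Return each scalar output in the same way. This adds $F-F'$ to the transfer matrix and creates no feedthrough. The paths and buffers add at most $2hN$ to the traffic and to the number of states. Since $h\le|\E|$, we have $hN\le N\sqrt{h|\E|}$. Closing the loop as in Section~\ref{sec:loop} completes the proof.\qed

\end{document}
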